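\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Beyond a Single Product: Minimax Consumer Surplus Evaluation via Cumulative Propensity Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately consumer surplus can be audited from $n$ purchase records when a firm randomizes the prices of $J$ indivisible goods. Consumers have quasilinear utility and choose from a finite set of baskets, with unrestricted substitution and complementarity. Under no assumption on the distribution of valuations, the minimax error for surplus comparisons, averaged over prices, is of exact order $\sqrt{\log n/n}$ for two goods and $n^{-(J+1)/(3J)}$ for $J\ge3$ goods. The rate is faster than $n^{-1/3}$ in every dimension, and no adaptive price experiment improves it. When valuations have a bounded density, the same rate holds for each personalized pricing policy, whatever the customer features. Without that bound, the worst-case rate for a given policy is $n^{-1/J}$ when $J\ge3$, and we find the exact rates in between. The optimal estimator is an explicit weighted average of purchases and fits no demand model. We also show that the unbiased weights are exactly the flows that carry one pricing policy to the other, and that the semiparametric efficiency bound is given by the flow of least energy. A doubly robust version and confidence intervals are provided.
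\end{abstract}

\section{Introduction}

Pricing algorithms seldom act on one product. A retailer reprices a whole category, a ride-hailing platform quotes several service tiers at once, and a lender presents a menu of contracts. Customers respond by switching products, dropping complements, or changing quantities. A regulator who asks whether such an algorithm harms consumers needs an answer that accounts for all of these responses.

The usual answer comes from a parametric choice model, and it inherits the substitution patterns of that model. For a single item, \citet{bian} show that the model can be dispensed with. If historical prices were randomized, a weighted average of purchases is unbiased for the surplus of any target policy and converges at rate $n^{-1/2}$. They call this the cumulative propensity weighting (CPW) estimator.

With $J$ products there is good reason to expect this approach to fail. The surplus difference between two price vectors is an integral of demand along a curve in $\R^J$, and randomized prices never land on that curve. General nonparametric theory then gives rates whose exponents tend to zero as $J$ grows. This suggests that a multi-product audit must rely on either a parametric model or strong smoothness assumptions.

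We show that it needs neither. Utility maximization over finitely many baskets already supplies as much regularity as $J$ derivatives of demand would. Our main results give the exact minimax rates.

\begin{itemize}
\item For an arbitrary population, surplus differences can be estimated with error $n^{-(J+1)/(3J)}$ on average over prices when $J\ge3$, and $\sqrt{\log n/n}$ when $J=2$. No estimator and no adaptive experiment does better (Theorem~\ref{thm:avg}). For $J\ge 3$, accuracy $\epsilon$ therefore takes order $\epsilon^{-3J/(J+1)}$ customers, which is below order $\epsilon^{-3}$ for every $J$.
\item If valuations have a bounded density, the same rate holds for each given pair of personalized policies. We also determine how the rate deteriorates as that condition is relaxed and then removed (Theorem~\ref{thm:point}).
\end{itemize}
The upper and lower bounds match up to constants, with no logarithmic gap.

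The estimator rests on a description of all unbiased weights. They are vector fields whose divergence is the difference of the two policies (Theorem~\ref{thm:flow}). With one product there is only one such field, the cumulative weight. With several products there are many, and the one of least energy is efficient (Theorem~\ref{thm:eff}). For policies that post specific prices, all of them have infinite variance. We therefore smooth the field, using a kernel aligned with the directions in which consumers switch baskets.

\section{Related Work}

\subsection{Consumer Surplus Estimation}

Welfare formulas for discrete choice go back to \citet{small} and \citet{mcfadden}, who also relates mixed price derivatives of choice probabilities to the density of tastes. \citet{bhatta} establishes nonparametric identification of welfare under simultaneous price changes, allowing income effects, and \citet{compiani} develops nonparametric estimation of multi-product demand. For one item, inverse density weighting of binary responses is used by \citet{lewbel} to estimate moments of willingness to pay. The closest work is \citet{bian}, who treat personalized policies, double robustness and efficiency for one item. We keep their quasilinear framework and allow any finite set of baskets.

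\subsection{Off-Policy Evaluation and Irregular Functionals}

Kernel smoothing of importance weights is standard for continuous actions \citep{kallus}, as are doubly robust augmentation and cross-fitting \citep{dudik,chern}. \citet{chengao} obtain the minimax rate $n^{-s/(2s+d-m)}$ for the integral of an $s$-smooth regression function on $\R^d$ over an $m$-dimensional submanifold. This is the sharpest general result we know that applies to our target, and Section~\ref{sec:dm} compares it with ours.

When each customer buys at most one item, the no-purchase probability is a multivariate distribution function. Such functions can be estimated at rate $n^{-1/3}$ up to logarithms \citep{gaowellner,groeneboom,fang}. These results anticipate a dimension-free exponent in that special case. They do not give the rate for surplus, and they do not cover general baskets or unrestricted customer features.

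Our construction borrows several tools: the divergence formula of \citet{bogovskii}, sparse tensor approximation \citep{smolyak} with the index sets of \citet{griebel}, Boolean sums of operators \citep{gordon}, and the reduction of a maximum of affine functions to maxima of at most $J+1$ of them \citep{wangsun,koutschan}. The link between variance and electrical resistance is familiar from estimation on graphs \citep{barooah}. To our knowledge, the minimax rates and the characterization of unbiased weights are new.

\subsection{Organization}

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:flow} and~\ref{sec:dr} construct the estimators. Section~\ref{sec:theory} gives rates, confidence intervals and the efficiency bound, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

There are $J\ge2$ goods and a finite set $\cA\subset\R^J$ of baskets whose affine hull is $\R^J$. Examples are unit demand, $\cA=\{0,e_1,\dots,e_J\}$, and bundles, $\cA=\{0,1\}^J$. A consumer has features $X$ in a standard Borel space and valuations $V=(V_a)_{a\in\cA}$. At prices $p$, a consumer with valuations $v$ obtains surplus
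\[
w_v(p)=\max_{a\in\cA}\,(v_a-a\cdot p)
\]
and buys a maximizing basket $y_v(p)$, with ties broken by a fixed order. Since $w_v$ is convex with subgradient $-y_v$,
\begin{equation}\label{eq:env}
w_v(p)-w_v(p+d)=\int_0^1 d\cdot y_v(p+td)\,dt\quad\text{for all }p,d,\qquad \nabla w_v=-y_v\ \text{a.e.}
\end{equation}
We observe $n$ i.i.d.\ copies of $(X,P,Y)$, where $Y=y_V(P)$. Prices lie in a bounded open convex set $\cP$.

\begin{assumption}[Ignorability]\label{a:ign}
$P$ and $V$ are independent given $X$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:ov}
Given $X=x$, $P$ has a density $\pi_D(\cdot\mid x)$ on $\cP$, and $0<\underline c\le\pi_D\le\bar c$.
\end{assumption}

The density $\pi_D$ is known, except in Section~\ref{sec:dr}. Fix a compact convex set $\cP_0\subset\cP$ with nonempty interior. A target policy $\pi(\cdot\mid x)$ is a probability distribution on $\cP_0$, and it may be a point mass. For two target policies, the estimand is the surplus difference
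\[
\Delta=\E\int w_V(p)\,(\pi-\pi')(dp\mid X).
\]
If nobody buys under $\pi'$ and the empty basket is worth zero, $\Delta$ is the level of surplus under $\pi$. For two fixed price vectors we write $\Delta(p,p')=\E[w_V(p)-w_V(p')]$. Let $\mu(x,p)$ and $\Sigma(x,p)$ be the mean and covariance of $Y$ given $X=x$ and $P=p$.

\subsection{Baseline Solution: Direct Method}\label{sec:dm}

The direct method estimates $\mu$ and integrates it along a path, as in \eqref{eq:env}. A bounded valuation density makes demand Lipschitz, and in general no smoother. Over Lipschitz regression functions, a line integral cannot be estimated faster than $n^{-1/(J+1)}$ \citep{chengao}.

Imposing Slutsky symmetry and negative semidefiniteness does not remove the difficulty. To see this, add a smooth bump of width $h$ and height a small multiple of $h^2$ to the unit-demand logit surplus function. The result is still convex with a Lipschitz gradient, and the Kullback--Leibler divergence between the two samples is $O(nh^{J+2})$. These restrictions alone therefore permit no rate better than $n^{-2/(J+2)}$. Table~\ref{tab} shows what is gained by using the full content of utility maximization.

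\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Information used & Exponent & $J=3$ & $J=5$ & $J=10$ & $J\to\infty$\\
\midrule
Lipschitz demand (at best) & $1/(J+1)$ & $1/4$ & $1/6$ & $1/11$ & $0$\\
With Slutsky conditions (at best) & $2/(J+2)$ & $2/5$ & $2/7$ & $1/6$ & $0$\\
Utility maximization (exact) & $(J+1)/(3J)$ & $4/9$ & $2/5$ & $11/30$ & $1/3$\\
\bottomrule
\end{tabular}
\caption{The exponent $\beta$ in the error $n^{-\beta}$ for comparing two price vectors.}\label{tab}
\end{table}

\section{Cumulative Propensity Flows: Representation and Estimation}\label{sec:flow}

\subsection{Unbiased Weights}

In this subsection we fix $x$ and omit it from the notation.

\begin{definition}[Flow]
A flow from $\pi$ to $\pi'$ is an integrable field $U:\R^J\to\R^J$ that vanishes outside $\cP$ and satisfies $\dv U=\pi-\pi'$. That is,
\begin{equation}\label{eq:flow}
-\int U\cdot\nabla u\,dp=\int u\,d(\pi-\pi')\qquad\text{for all }u\in C_c^\infty(\R^J).
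\end{equation}
\end{definition}

By mollification, \eqref{eq:flow} extends to every Lipschitz $u$.

\begin{theorem}\label{thm:flow}
Let Assumption~\ref{a:ov} hold and let $g(\cdot,a)$ be integrable for each $a\in\cA$. Then
\begin{equation}\label{eq:unb}
\int g(p,y_v(p))\,\pi_D(p)\,dp=\int w_v\,d(\pi-\pi')\qquad\text{for every }v\in\R^{\cA}
\end{equation}
if and only if, for every $a$ and almost every $p\in\cP$,
\[
g(p,a)=\frac{U(p)\cdot a}{\pi_D(p)}+b(p),
\]
where $U$ is a flow from $\pi$ to $\pi'$ and $\int b\,\pi_D=0$.
\end{theorem}

An unbiased score must thus be affine in the quantities purchased, however many baskets there are. The proof also covers $J=1$. There the only flow is the difference of the two distribution functions, which gives the CPW estimator.

An explicit flow exists in every dimension. Fix a smooth probability density $\rho$ supported in $\cP_0$, and set
\begin{equation}\label{eq:Phi}
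\Phi_p(z)=(z-p)\int_1^\infty\rho\big(p+t(z-p)\big)\,t^{J-1}dt,\qquad F^\pi(z)=\int\Phi_p(z)\,\pi(dp).
\end{equation}
The field $\Phi_p$ moves a unit mass from $p$ to $\rho$ along straight lines, so $F^\pi-F^{\pi'}$ is a flow from $\pi$ to $\pi'$. Near an atom of $\pi-\pi'$ at $p$ it grows like $|z-p|^{1-J}$, which is not square integrable. Theorem~\ref{thm:eff} shows that no other flow avoids this problem.

\subsection{Sparse Smoothing}

Under unit demand, the $J$-fold mixed difference of the no-purchase probability over a box of prices equals the share of consumers whose valuations lie in that box. For a typical box this share is of the order of the volume. The following kernel exploits this fact for general baskets.

Let $\cT$ be the collection of affinely independent sets $T=\{a_0,\dots,a_J\}\subseteq\cA$. For $T\in\cT$, let $d_j=d_j^T$ be the gradient of the $j$th barycentric coordinate. Then
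\begin{equation}\label{eq:bary}
d_j\cdot a_i=\I(i=j)+\text{a constant that depends only on $j$ and $T$}.
\end{equation}
Moving prices along $d_j$ makes $a_j$ dearer relative to the rest of $T$ and leaves the other comparisons in $T$ unchanged. Any $J$ of these $J+1$ directions form a basis. Under unit demand $\cT$ has one element, with $d_0=-(1,\dots,1)$ and $d_j=e_j$ for $j\ge1$.

Products of measures below denote convolutions. Fix $\eta>0$ with $\eta\sum_{T,j}|d_j^T|<\operatorname{dist}(\cP_0,\partial\cP)$. Let $A^T_{j,i}$ be the uniform distribution on the segment from $0$ to $\eta2^{-i}d^T_j$. Put $B^T_{j,0}=A^T_{j,0}$ and $B^T_{j,i}=A^T_{j,i}-A^T_{j,i-1}$ for $i\ge1$. For $k\in\{0,1,\dots\}^{J+1}$ define
\[
B_k^T=\prod_{j=0}^JB^T_{j,k_j},\qquad m(k)=\max_jk_j,\qquad s(k)=\sum_jk_j-m(k).
\]
For an integer resolution $\ell\ge1$, set
\[
\Lambda_\ell=\Big\{k:\ s(k)+\tfrac12m(k)\le\big(J+\tfrac12\big)\ell\Big\},\qquad
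K_\ell^T=\sum_{k\in\Lambda_\ell}B_k^T,\qquad
K_\ell=\delta_0-\prod_{T\in\cT}(\delta_0-K_\ell^T).
\]
The cumulative propensity flow (CPF) estimator is
\begin{equation}\label{eq:est}
\widehat\Delta_\ell=\frac1n\sum_{i=1}^n\frac{U_\ell(X_i,P_i)\cdot Y_i}{\pi_D(P_i\mid X_i)},\qquad
U_\ell(x,\cdot)=K_\ell*\big(F^\pi-F^{\pi'}\big)(\cdot\mid x).
\end{equation}
By the choice of $\eta$, $U_\ell$ vanishes outside $\cP$. We will show that the variance of \eqref{eq:est} is $O(\sigma_\ell^2/n)$, where
\[
\sigma_\ell^2=\ell\quad(J=2),\qquad \sigma_\ell^2=2^{(J-2)\ell}\quad(J\ge3).
\]

\section{Doubly Robust Representation and Estimation}\label{sec:dr}

Suppose $\widehat\mu$ and $\widehat\pi_D$ are fitted on an independent sample, with $\widehat\mu$ in the convex hull of $\cA$ and $\widehat\pi_D\ge\underline c$. For a field $U$, define
\begin{equation}\label{eq:dr}
\widetilde\Delta(U)=\frac1n\sum_{i=1}^n\left[\int U(X_i,p)\cdot\widehat\mu(X_i,p)\,dp+\frac{U(X_i,P_i)\cdot\big(Y_i-\widehat\mu(X_i,P_i)\big)}{\widehat\pi_D(P_i\mid X_i)}\right].
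\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\cA,\cP,\cP_0,\rho,\eta,\underline c,\bar c$ and, where it is imposed, on the constants of Assumption~\ref{a:margin}.

\begin{proposition}\label{prop:dr}
Let Assumptions~\ref{a:ign} and~\ref{a:ov} hold. Conditionally on the training sample, $\Var\widetilde\Delta(U_\ell)\le C\sigma_\ell^2/n$ and
\[
\big|\E\widetilde\Delta(U_\ell)-\E\widehat\Delta_\ell\big|\le C\,\E_X\sup_{p\in\cP}\Big\{|\widehat\mu-\mu|(X,p)\;|\widehat\pi_D-\pi_D|(p\mid X)\Big\}.
\]
\end{proposition}

The upper bounds of the next section therefore carry over if either model is correct, or if the product of their errors is no larger than the target rate.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Required Assumptions}

Theorem~\ref{thm:avg} needs no condition on valuations. For a guarantee at a given policy, we measure how strongly consumers can bunch at points of indifference.

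\begin{assumption}[Bunching]\label{a:margin}
There are $\gamma\in[0,1]$ and $M>1$ such that, for all $x$, all affinely independent $b_0,\dots,b_t\in\cA$ and all intervals $I_1,\dots,I_t$,
\[
\mathbb P\big(V_{b_i}-V_{b_0}\in I_i\text{ for }i=1,\dots,t\mid X=x\big)\le M\prod_{i=1}^t|I_i|^\gamma .
\]
\end{assumption}

For $\gamma=0$ this is no restriction. For $\gamma=1$ it says that these valuation differences have bounded densities, as they do in logit and nondegenerate probit models and their location mixtures. The dependence on $x$ is arbitrary.

We say that $(\pi,\pi')$ \emph{posts a price} if there is a measurable $p^*(x)\in\cP_0$ with
\begin{equation}\label{eq:atom}
\alpha:=\E\big[(\pi-\pi')(\{p^*(X)\}\mid X)\big]\ne0 .
\end{equation}
This holds for any two deterministic policies, or two policies on a finite price grid, that differ with positive probability.

\subsection{Minimax Rates}

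For $n\ge2$ define
\[
r_n(\gamma)=\begin{cases}\sqrt{\log n/n},&J=2,\\[2pt] n^{-\frac{1+\gamma J}{(1+2\gamma)J}},&J\ge3,\end{cases}
\qquad\qquad \ell_n(\gamma)=\left\lceil\frac{\log_2n}{(1+2\gamma)J}\right\rceil .
\]
For $J\ge3$ we have $r_n(1)=n^{-(J+1)/(3J)}$ and $r_n(0)=n^{-1/J}$. An \emph{adaptive experiment} faces i.i.d.\ consumers and draws $P_i\in\cP$ from any distribution that depends on $X_i$ and the earlier records. It need not satisfy Assumption~\ref{a:ov}.

\begin{theorem}[Arbitrary populations]\label{thm:avg}
For an estimator of the function $\Delta(\cdot,\cdot)$, let
\[
\mathrm{Risk}=\E\iint_{\cP_0\times\cP_0}\big|\widehat\Delta(p,p')-\Delta(p,p')\big|\,dp\,dp'.
\]
(i) Under Assumptions~\ref{a:ign} and~\ref{a:ov}, the CPF estimator with $\ell=\ell_n(1)$ has $\mathrm{Risk}\le Cr_n(1)$ for every distribution of $(X,V)$.

\noindent(ii) For every adaptive experiment and every estimator, there is a distribution of $V$, independent of $X$, for which $\mathrm{Risk}\ge c\,r_n(1)$.
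\end{theorem}

\begin{theorem}[A given pair of policies]\label{thm:point}
Let Assumptions~\ref{a:ign} and~\ref{a:ov} hold, and fix $\gamma\in[0,1]$ and $M>1$.

\noindent(i) Under Assumption~\ref{a:margin}, for all target policies and every distribution of $X$, the CPF estimator with $\ell=\ell_n(\gamma)$ satisfies
\[
\E(\widehat\Delta_\ell-\Delta)^2\le C\,r_n(\gamma)^2 .
\]
(ii) Fix the distribution of $X$, the density $\pi_D$, and a pair of policies that posts a price. For all sufficiently large $n$,
\[
\inf_{\widehat\Delta}\ \sup\ \E|\widehat\Delta-\Delta|\ge c\,|\alpha|\,r_n(\gamma),
\]
where the supremum is over conditional laws of $V$ that satisfy Assumption~\ref{a:margin}.
\end{theorem}

Together the two theorems show where the curse of dimensionality comes from. It arises when many consumers are nearly indifferent among several baskets at the very prices being audited. No population can bunch in this way at most prices, so the average error is unaffected.

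The upper bounds extend in two ways, both verified in Appendix~\ref{app:upper}. The logging density may be updated after each customer, provided it is recorded and satisfies Assumption~\ref{a:ov}. Also, the comparison policy $\pi'$ may be a fixed historical policy $\pi_D$, in which case its flow is left unsmoothed.

\subsection{Confidence Intervals}

Let $\widehat{\mathrm{se}}$ be the sample standard deviation of the summands in \eqref{eq:est}, divided by $\sqrt n$.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{a:ign}--\ref{a:margin} hold with $\gamma>0$. Suppose that $(\pi,\pi')$ posts a price and that $\Sigma\succeq\lambda I$ for some $\lambda>0$. If $\ell-\ell_n(\gamma)\to\infty$ and $2^{J\ell}\le n^{b}$ for some $b<1$, then
\[
(\widehat\Delta_\ell-\Delta)/\widehat{\mathrm{se}}\ \xrightarrow{d}\ \mathcal N(0,1),\qquad \widehat{\mathrm{se}}=O_p(\sigma_\ell/\sqrt n).
\]
\end{theorem}

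The ordinary Wald interval is therefore valid. Its length can be made to exceed $r_n(\gamma)$ by an arbitrarily slowly growing factor.

\subsection{Efficiency for Randomized Policies}

Let $\cU$ be the set of measurable fields $U(x,p)$ that are flows from $\pi(\cdot\mid x)$ to $\pi'(\cdot\mid x)$ for almost every $x$ and satisfy $\E\int|U(X,p)|^2dp<\infty$. Define the energy of a flow and the conditional surplus difference by
\[
\mathcal E(U)=\E\int_{\cP}\frac{U^\top\Sigma\,U}{\pi_D}\,dp,\qquad h(X)=\E\Big[\int w_V\,d(\pi-\pi')\,\Big|\,X\Big].
\]

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{a:ign} and~\ref{a:ov} hold, and consider the model in which the law of $(X,V)$ is unrestricted. Suppose that at the true law $\Sigma\succeq\lambda I$ for some $\lambda>0$, and that $(V_a-V_{a_0})_{a\ne a_0}$ has full support given $X$, for a fixed basket $a_0$.

\noindent(i) $\Delta$ is pathwise differentiable if and only if $\cU\neq\emptyset$. This holds if both policies have bounded densities, and it fails if the pair posts a price.

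\noindent(ii) If $\cU\ne\emptyset$, then $\mathcal E$ has a unique minimizer $U^*$ in $\cU$. The efficient influence function is
\[
\psi^*=h(X)+\frac{U^*(X,P)\cdot(Y-\mu(X,P))}{\pi_D(P\mid X)}-\Delta,
\]
and the efficiency bound is $\Var h(X)+\mathcal E(U^*)$.

\noindent(iii) In case (ii), let $\widehat\mu$ and $\widehat\Sigma$ be $L_2$-consistent, at any rate, with the eigenvalues of $\widehat\Sigma$ in a fixed compact subset of $(0,\infty)$. Let $\widehat U$ minimize the energy computed with $\widehat\Sigma$. Then the cross-fitted version of $\widetilde\Delta(\widehat U)$, with $\widehat\pi_D=\pi_D$, attains the bound.
\end{theorem}

The minimization separates over $x$. For each $x$, its value is the effective resistance between the two policies in a medium of conductivity $\pi_D\Sigma^{-1}$.

The slower rates for posted prices can be avoided if the comparison is specified before the experiment. Logging from $\pi_D\propto1+|F^\pi-F^{\pi'}|$ makes the unsmoothed weight in Theorem~\ref{thm:flow} bounded, and this restores the rate $n^{-1/2}$. That density is unbounded near the posted prices. Theorem~\ref{thm:avg}(ii) shows that no single experiment can do this for all comparisons at once.

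\section{Conclusions and Managerial Implications}\label{sec:conc}

A firm that randomizes its prices and records the randomization can audit multi-product consumer surplus without a choice model. The exponent of the required sample size stays below three, whatever the number of goods, baskets or customer features. A regulator who names the policies in advance can lower that exponent to two by concentrating the experiment around them.

Our rates are sharp in $n$ for a fixed set of baskets. The constants depend on that set and can be very large when there are many baskets. We have not optimized them or studied finite-sample performance. We also assume quasilinear utility and target prices in the interior of the experimental region.

\appendix

\section{Auxiliary Results}

A signed measure $B$ acts on functions by $Bu(p)=\int u(p+z)B(dz)$. We write $D_j=d_j\cdot\nabla$, and $\cF$ for the Fourier transform. For $S\subseteq\cA$, let $w_v^S$ and $y_v^S$ be the surplus and the choice when only the baskets in $S$ are available.

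\subsection{The Straight-Line Flow and Reduction to Simplices}

\begin{lemma}\label{lem:phi}
For $p\in\cP$, the field $\Phi_p$ vanishes outside the convex hull of $\{p\}\cup\cP_0$, and $\dv\Phi_p=\delta_p-\rho$. Moreover,
\[
|\Phi_p(z)|\le C|z-p|^{1-J},\qquad|\cF\Phi_p(\xi)|\le\frac C{1+|\xi|},\qquad\|\Phi_p(\cdot+z)-\Phi_p\|_1\le C|z|^{1/2}.
\]
\end{lemma}

\begin{proof}
The support statement follows from \eqref{eq:Phi}. So does the first bound, since the integrand vanishes for $t>\operatorname{diam}(\cP)/|z-p|$. With $g(z)=(z-p)\rho(z)$, the substitution $t\mapsto1/t$ gives
\[
\Phi_p(z)=\int_0^1t^{-J}g\big(p+(z-p)/t\big)\,dt .
\]
Hence $\int\Phi_p\cdot\nabla u=\int\!\int_0^1(z-p)\cdot\nabla u(p+t(z-p))\,dt\,\rho(z)\,dz=\int u\rho-u(p)$. Since $g$ is smooth with compact support, the integrand at $t$ has Fourier transform at most $C(1+t|\xi|)^{-2}$. Translating it by $z$ changes it in $L_1$ by at most $C\min(1,|z|/t)\le C(|z|/t)^{1/2}$. Integrating over $t$ gives the last two bounds.
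\end{proof}

The next lemma is due to \citet{wangsun} and \citet{koutschan}. We repeat the argument of the latter because we need coefficients that are bounded uniformly in $v$.

\begin{lemma}\label{lem:dec}
For every $v$ we have $w_v=\sum_Sc_S(v)\,w_v^S$ on $\R^J$, where $S$ ranges over the nonempty affinely independent subsets of $\cA$ and $|c_S(v)|\le C$.
\end{lemma}

\begin{proof}
Let $S$ be affinely dependent. By Radon's theorem it has disjoint subsets $S_1,S_2$ whose convex hulls meet. The two corresponding convex combinations of the functions $v_a-a\cdot p$ differ by a constant. Label the subsets so that the combination for $S_1$ is at least as large. Then at every $p$, the worst basket $a^*$ of $S_2$ is no better than the best basket of $S_1$. Pairing subsets of $S_2$ that differ only in $a^*$ gives $\sum_{R\subseteq S_2}(-1)^{|R|}w_v^{S\setminus R}(p)=0$. This expresses $w_v^S$ through at most $2^{|S|}$ smaller sets, with coefficients $\pm1$ that do not depend on $p$. Induct on $|S|$.
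\end{proof}

\subsection{Bias and Variance of the Kernel}

We first record three properties of the kernel.

\emph{Differences.} Each $B_{j,i}^T$ has total variation at most $2$. For $i\ge1$ and Lipschitz $u$,
\begin{equation}\label{eq:Gamma}
B^T_{j,i}u(p)=-\int_0^1\!\int_{\eta2^{-i}t}^{\eta2^{1-i}t}D_ju(p+\tau d_j)\,d\tau\,dt=-\Gamma^T_{j,i}(D_ju)(p),
\end{equation}
where $\Gamma^T_{j,i}$ is a positive measure of mass $\eta2^{-i-1}$.

\emph{Indices.} For every $k$,
\begin{equation}\label{eq:deficit}
\sum_j\big(m(k)-k_j\big)=Jm(k)-s(k)\ge0 .
\end{equation}
It follows that $s(k)\le J\ell$ on $\Lambda_\ell$. If $k\notin\Lambda_\ell$ and $t=m(k)-\ell$, then $t\ge1$ and $s(k)>J\ell-t/2$. The sum in \eqref{eq:deficit} is then below $(J+1)t$, so there are at most $Ct^{J+1}$ such $k$ for each $t$.

\emph{Remainder.} Call $\mathbf k=(k^T)_{T\in\cT}$ \emph{omitted} if $k^T\notin\Lambda_\ell$ for all $T$. Put $B_{\mathbf k}=\prod_TB^T_{k^T}$ and $t(\mathbf k)=\max_Tm(k^T)-\ell$. By the preceding paragraph, omitted indices satisfy
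\begin{equation}\label{eq:count}
t(\mathbf k)\ge1,\qquad s(k^T)\ge J\ell-t(\mathbf k)/2\ \text{ for all }T,\qquad\#\{\mathbf k\text{ omitted}:t(\mathbf k)=t\}\le Ct^C .
\end{equation}
The sum of $B_k^T$ over $m(k)\le L$ telescopes to $\prod_jA^T_{j,L}$, an approximate identity. Letting $L\to\infty$,
\begin{equation}\label{eq:rem}
\delta_0-K_\ell=\sum_{\mathbf k\text{ omitted}}B_{\mathbf k}.
\end{equation}
These partial sums converge uniformly when applied to a Lipschitz function, and in $L_1$ when convolved with an integrable one.

\begin{lemma}[Bias]\label{lem:bias}
If the law of $V$ satisfies the inequality in Assumption~\ref{a:margin}, then
\[
\sup_{p\in\R^J}\E\big|K_\ell w_V(p)-w_V(p)\big|\le CM\,2^{-(1+\gamma J)\ell}.
\]
\end{lemma}

\begin{proof}
For a random function $g$ write $\|g\|_*=\sup_p\E|g(p)|$. Applying a signed measure multiplies this norm by at most the total variation. By Lemma~\ref{lem:dec} it suffices to treat $w^S_V$ for an affinely independent $S$. Extend $S$ to some $T=\{a_0,\dots,a_J\}\in\cT$.

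\emph{Step 1.} We show that for all $k$ and $j$,
\begin{equation}\label{eq:step1}
\Big\|\Big(\prod_{i\ne j}B^T_{i,k_i}\Big)(d_j\cdot y_V^S)\Big\|_*\le CM2^{-\gamma s(k)} .
\end{equation}
Let $H=\{i\ne j:k_i\ge1\}$. If $H$ is empty, then $s(k)=0$ and the claim is immediate. Otherwise the operator annihilates constants, so by \eqref{eq:bary} we may replace $d_j\cdot y_V^S$ with $\I(y^S_V=a_j)$. This indicator is zero unless $a_j\in S$. In that case it is the product, over $a_i\in S\setminus\{a_j\}$, of the indicators that
\[
Z_i(p)=V_{a_i}-V_{a_j}-(a_i-a_j)\cdot p
\]
is negative (or nonpositive, according to the tie rule). By \eqref{eq:bary}, $Z_i(p+\sum_{i'\ne j}t_{i'}d_{i'})=Z_i(p)-t_i$. Each $B^T_{i,k_i}$ therefore acts only on its own factor.

If some $i\in H$ has $a_i\notin S$, the result is zero. Otherwise every resulting factor is at most one in absolute value, and the factor for $i\in H$ vanishes unless $Z_i(p)\in[0,\eta2^{1-k_i}]$. Assumption~\ref{a:margin} bounds the expectation by $M\prod_{i\in H}(\eta2^{1-k_i})^\gamma$. Since $\sum_{i\ne j}k_i\ge s(k)$, this proves \eqref{eq:step1}.

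\emph{Step 2.} Let $\mathbf k$ be omitted, with $t=t(\mathbf k)$. Some factor of $B_{\mathbf k}$ is of the form $B^{T'}_{j',\ell+t}$. By \eqref{eq:env} and \eqref{eq:Gamma}, it maps $w_V^S$ to $\Gamma(d^{T'}_{j'}\cdot y_V^S)$, where $\Gamma$ has mass at most $C2^{-\ell-t}$.

If $T'=T$, apply \eqref{eq:step1} with $j=j'$ and $k=k^T$. If $T'\ne T$, all the factors belonging to $T$ are still available. Write $d^{T'}_{j'}$ as a linear combination of the $d_j^T$ and apply \eqref{eq:step1} to each term. In both cases the remaining factors have bounded total variation. Using \eqref{eq:count} and $\gamma\le1$,
\[
\|B_{\mathbf k}w_V^S\|_*\le CM\,2^{-\ell-t}\,2^{-\gamma s(k^T)}\le CM\,2^{-(1+\gamma J)\ell}\,2^{-t/2}.
\]
Summing by \eqref{eq:count} and \eqref{eq:rem} completes the proof, since $\sum_tt^C2^{-t/2}<\infty$.
\end{proof}

\begin{lemma}[Size of the weights]\label{lem:var}
Uniformly in $x$ and in the target policies,
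\[
\|U_\ell(x,\cdot)\|_2\le C\sigma_\ell,\qquad\|U_\ell(x,\cdot)\|_1\le C,\qquad\|U_\ell(x,\cdot)\|_\infty\le C\ell^C2^{(J-1)\ell}.
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to bound $K_\ell*\Phi_p$ for $p\in\cP_0$.

\emph{The $L_2$ norm.} Fix $T$ and $k$, and choose $j$ with $k_j=m(k)$. The directions $(d_i)_{i\ne j}$ form a basis, so $\prod_{i\ne j}B^T_{i,k_i}$ has a density bounded by $C2^{s(k)}$. The same is then true of $B_k^T$. For $k\ne0$, \eqref{eq:Gamma} gives $B_k^T=\dv H_k$ with $H_k=d_j\,\Gamma^T_{j,k_j}\prod_{i\ne j}B^T_{i,k_i}$, and
\[
\|H_k\|_1\le C2^{-m(k)},\qquad\|H_k\|_\infty\le C2^{s(k)-m(k)} .
\]
By \eqref{eq:deficit}, for each integer $s\ge0$,
\[
\sum_{k:\,s(k)=s}2^{-m(k)}\le\sum_{m\ge s/J}(Jm-s+1)^{J+1}2^{-m}\le C2^{-s/J}.
\]
Let $G_s$ be the sum of $|H_k|$ over nonzero $k\in\Lambda_\ell$ with $s(k)=s$. Then $\|G_s\|_1\le C2^{-s/J}$ and $\|G_s\|_\infty\le C2^{s-s/J}$, and $G_s=0$ for $s>J\ell$. Hence
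\[
\Big\|\sum_sG_s\Big\|_2^2\le2\sum_{s\le s'}\|G_s\|_\infty\|G_{s'}\|_1\le C\sum_{s=0}^{J\ell}2^{s(1-2/J)}\le C\sigma_\ell^2 .
\]
So $K_\ell^T=B_0^T+\dv H$ with $\|B_0^T\|_2\le C$ and $\|H\|_2\le C\sigma_\ell$. Plancherel's theorem gives
\begin{equation}\label{eq:Hminus}
\int\frac{|\cF K_\ell^T(\xi)|^2}{(1+|\xi|)^2}\,d\xi\le C\sigma_\ell^2 .
\end{equation}

It remains to combine the simplices. For $i\ge1$ we have $|\cF B^T_{j,i}(\xi)|\le C\min(\omega,1/\omega)$, where $\omega=2^{-i}|d_j\cdot\xi|$. Thus $\sum_i|\cF B^T_{j,i}|\le C$, and $|\cF K_\ell^T|\le C$ uniformly in $\xi$ and $\ell$. Consequently
\[
|\cF K_\ell|=\Big|1-\prod_T(1-\cF K_\ell^T)\Big|\le C\sum_T|\cF K_\ell^T| .
\]
Together with \eqref{eq:Hminus} and the Fourier bound in Lemma~\ref{lem:phi}, this yields $\|K_\ell*\Phi_p\|_2\le C\sigma_\ell$.

\emph{The $L_1$ norm.} An omitted $B_{\mathbf k}$ has a factor of total mass zero supported within $C2^{-\ell-t(\mathbf k)}$ of the origin. By Lemma~\ref{lem:phi}, $\|B_{\mathbf k}*\Phi_p\|_1\le C2^{-t(\mathbf k)/2}$. Sum using \eqref{eq:count} and \eqref{eq:rem}, and note that $\|\Phi_p\|_1\le C$.

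\emph{The supremum norm.} For $k\in\Lambda_\ell$, the measure $B_k^T$ has bounded total variation and a density bounded by $C2^{J\ell}$. Splitting $\Phi_p$ at distance $2^{-\ell}$ from $p$ gives $\|B_k^T*\Phi_p\|_\infty\le C2^{(J-1)\ell}$. Finally, $K_\ell$ is a signed sum of at most $C\ell^C$ nonempty products of at most $|\cT|$ such measures.
\end{proof}

\subsection{Perturbing the Surplus Function}

The next lemma realizes any smooth change in the surplus function by a change in the distribution of valuations. Let $\cO$ be an open ball containing all points within distance $2$ of $\cP$, and fix $T=\{a_0,\dots,a_J\}\in\cT$. For $z\in\cO$ and $\zeta\in[0,1]^{\cA\setminus T}$, define valuations
\[
v_a=a\cdot z\quad(a\in T),\qquad v_a=-L_0-\zeta_a\quad(a\notin T).
\]
The constant $L_0$ is so large that these consumers never choose outside $T$ at prices in $\cP$. For $f\in L_1(\cO)$, let $\nu[f]$ be the image of the signed measure $f(z)\,dz\,d\zeta$ under this map. For $u\in C_c^\infty(\cO)$ put
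\[
f_u=-\frac{D_0D_1\cdots D_Ju}{|\det(d_1,\dots,d_J)|},\qquad\text{so that}\quad\int f_u=0 .
\]
Let $\nu_0$ be the logit law, under which the $V_a$ are independent standard Gumbel variables. Their density is below one, so $\nu_0$ satisfies the inequality in Assumption~\ref{a:margin} with constant $1$ for every $\gamma$.

\begin{lemma}\label{lem:pert}
Let $u\in C_c^\infty(\cO)$ and $p\in\cP$.

\noindent(i) $\int w_v(p)\,\nu[f_u](dv)=u(p)$ and $\int y_v(p)\,\nu[f_u](dv)=-\nabla u(p)$.

\noindent(ii) If two valuation laws are both at least $\nu_0/2$ and differ by $\nu[f_u]$, then the Kullback--Leibler divergence between their choice distributions at $p$ is at most $C|\nabla u(p)|^2$.

\noindent(iii) If $f\ge0$, then $\nu[f]$ satisfies the inequality in Assumption~\ref{a:margin} with constant $C\|f\|_q$, where $q=1/(1-\gamma)\in[1,\infty]$.
\end{lemma}

\begin{proof}
(i) For these consumers $w_v(p)=\max_{a\in T}a\cdot(z-p)$. By \eqref{eq:bary}, its derivative in $z$ along $d_0$ is almost everywhere a constant plus the indicator of the cone $\{p+\sum_{i\ge1}t_id_i:\text{all }t_i\le0\}$. Integrate by parts once. The constant contributes nothing, and
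\[
\int w_v(p)\,\nu[f_u](dv)=\int_{(-\infty,0]^J}\partial_{t_1}\cdots\partial_{t_J}\,u\Big(p+\sum_{i\ge1}t_id_i\Big)\,dt=u(p).
\]
Differentiating in $p$ gives the second identity, since at each $p$ ties occur only for a null set of $z$.

(ii) By (i) and \eqref{eq:bary}, the two probabilities of choosing $a_j$ differ by $|D_ju(p)|$. Those of baskets outside $T$ agree. Logit choice probabilities are bounded below on $\cP$. So the $\chi^2$ divergence, which dominates the Kullback--Leibler divergence, is at most $C|\nabla u(p)|^2$.

(iii) The map $(z,\zeta)\mapsto(v_a-v_{a_0})_{a\ne a_0}$ is the restriction of an affine bijection. Hence the functions $v_{b_i}-v_{b_0}$ have linearly independent gradients in $(z,\zeta)$. The event in Assumption~\ref{a:margin} thus has Lebesgue measure at most $C\prod_i|I_i|$ in the bounded domain of $(z,\zeta)$. Apply H\"older's inequality.
\end{proof}

We will also use test functions concentrated at a point. Fix a smooth $\phi$ with values in $[0,1]$, equal to one for $|z|\le1/2$ and zero for $|z|\ge1$. Let
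\[
u_\ell(z)=\phi(2^\ell z)\quad(J\ge3),\qquad u_\ell(z)=\frac1\ell\sum_{i=1}^\ell\phi(2^iz)\quad(J=2).
\]
For $J=2$ the gradients of the summands live on disjoint annuli. By scaling, in both cases,
\begin{equation}\label{eq:test}
\|\nabla u_\ell\|_2\le C/\sigma_\ell,\qquad\|\nabla u_\ell\|_\infty\le C2^\ell,\qquad\sigma_\ell\|f_{u_\ell}\|_q\le C2^{(1+2\gamma)J\ell/2},
\end{equation}
where $f_{u_\ell}$ is given by the formula above. The last bound uses that the $L_q$ norm of the $(J+1)$th derivatives of $\phi(2^i\cdot)$ is $C2^{(1+\gamma J)i}$. Write $u_{\ell,x}=u_\ell(\cdot-p^*(x))$. Since $u_\ell\to\I(z=0)$ boundedly, \eqref{eq:atom} gives
\begin{equation}\label{eq:lim}
\E\int u_{\ell,X}(p)\,(\pi-\pi')(dp\mid X)\longrightarrow\alpha\qquad(\ell\to\infty).
\end{equation}

\section{Proof of Theorem~\ref{thm:flow}: Unbiased Weights}

Sufficiency follows by taking $u=w_v$ in \eqref{eq:flow} and using \eqref{eq:env}.

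For necessity, let $G=g\pi_D$, extended by zero outside $\cP$. For each $T\in\cT$ there are unique integrable $b_T$ and $U_T$ with $G(p,a)=b_T(p)+U_T(p)\cdot a$ for $a\in T$. Integrate \eqref{eq:unb} against the measure $\nu[f_u]$ built from $T$. It has total mass zero, so Lemma~\ref{lem:pert}(i) gives $-\int U_T\cdot\nabla u=\int u\,d(\pi-\pi')$ for all $u\in C_c^\infty(\cO)$. Since $\cO$ contains the closure of $\cP$, every $U_T$ is a flow.

Fix $T$ and a basket $a\notin T$. Some barycentric coordinate of $a$, say the $j$th, is nonzero. Replacing $a_j$ by $a$ then gives a set $T'\in\cT$. At each $p$, the affine interpolants for $T$ and $T'$ agree on $T\setminus\{a_j\}$. Their difference is therefore a multiple $\chi(p)$ of the $j$th barycentric coordinate, and $U_T-U_{T'}=\chi d_j$. Both fields are flows, so $D_j\chi=0$ as a distribution on $\R^J$. An integrable function that is constant in one direction vanishes almost everywhere. Hence $G(p,a)=b_T(p)+U_T(p)\cdot a$ for every $a\in\cA$. Substituting into \eqref{eq:unb} gives $\int b_T=0$. \qed

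\section{Proofs of the Upper Bounds and Proposition~\ref{prop:dr}}\label{app:upper}

Since $\dv U_\ell=K_\ell*(\pi-\pi')$, Assumption~\ref{a:ign} and \eqref{eq:env} give
\begin{equation}\label{eq:biasid}
\E\widehat\Delta_\ell-\Delta=\E\int(K_\ell w_V-w_V)(p)\,(\pi-\pi')(dp\mid X).
\end{equation}
Because $Y$ is bounded and $\pi_D\ge\underline c$, Lemma~\ref{lem:var} gives $\Var\widehat\Delta_\ell\le C\sigma_\ell^2/n$. At $\ell=\ell_n(\gamma)$ we have $\sigma_\ell/\sqrt n\asymp r_n(\gamma)$ and $2^{-(1+\gamma J)\ell}\le Cr_n(\gamma)$.

\emph{Theorem~\ref{thm:point}(i).} Apply Lemma~\ref{lem:bias} conditionally on $X$ in \eqref{eq:biasid}.

\emph{Theorem~\ref{thm:avg}(i).} Fix any $v$ and let $Z$ be uniform on $\cP_0$. Consider the random valuations $V'_a=v_a-a\cdot Z$. For affinely independent baskets, their differences are affine functions of $Z$ with linearly independent gradients. So $V'$ satisfies Assumption~\ref{a:margin} with $\gamma=1$ and a constant that does not depend on $v$. Also $w_{V'}(p)=w_v(Z+p)$. Lemma~\ref{lem:bias} at $p=0$ yields
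\begin{equation}\label{eq:L1}
\int_{\cP_0}|K_\ell w_v-w_v|\,dp\le C2^{-(J+1)\ell}\qquad\text{for every }v .
\end{equation}
Average over $V$, use \eqref{eq:biasid}, and add the standard deviation.

\emph{The two extensions.} Under adaptive logging, each summand of \eqref{eq:est} has the same conditional mean given the past and obeys the same second moment bound. The centered summands are martingale differences, so the variance bound is unchanged. For $\pi'=\pi_D$, use the field $K_\ell*F^\pi-F^{\pi_D}$. The second term is bounded by Lemma~\ref{lem:phi}. The bias is \eqref{eq:biasid} with $\rho$ in place of $\pi'$, and Lemma~\ref{lem:bias} applies as before.

\emph{Proposition~\ref{prop:dr}.} Direct calculation gives
\[
\E\widetilde\Delta(U_\ell)-\E\widehat\Delta_\ell=\E_X\int U_\ell\cdot(\mu-\widehat\mu)\,\frac{\pi_D-\widehat\pi_D}{\widehat\pi_D}\,dp .
\]
The bias bound follows from $\|U_\ell\|_1\le C$. In \eqref{eq:dr} the first term of each summand is bounded, and the second has second moment at most $C\sigma_\ell^2$. \qed

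\section{Proofs of the Lower Bounds}

We use the two-point inequality: for laws $\mathbb P_0,\mathbb P_1$, numbers $\Delta_0,\Delta_1$ and any estimator,
\begin{equation}\label{eq:two}
\E_0|\widehat\Delta-\Delta_0|+\E_1|\widehat\Delta-\Delta_1|\ge|\Delta_0-\Delta_1|\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).
\end{equation}
We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

\subsection{Proof of Theorem~\ref{thm:point}(ii)}

Let $\ell=\ell_n(\gamma)$ and $\epsilon=\kappa\sigma_\ell/\sqrt n$, for a small constant $\kappa$. Let $f_x$ be $f_u$ for $u=\epsilon u_{\ell,x}$. Since $2^{(1+2\gamma)J\ell}\le Cn$, \eqref{eq:test} gives $\|f_x\|_q\le C\kappa$. The positive and negative parts $f_x^\pm$ have the same mass $\tau\le C\kappa$. Define two conditional laws of $V$ by
\[
\nu_x^\pm=(1-\tau)\nu_0+\nu[f_x^\pm].
\]
For small $\kappa$, both are at least $\nu_0/2$. By Lemma~\ref{lem:pert}(iii), both satisfy Assumption~\ref{a:margin}, because $1+C\kappa\le M$. They differ by $\nu[f_x]$.

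By Lemma~\ref{lem:pert}(ii), \eqref{eq:test} and $\pi_D\le\bar c$, the divergence between the two samples is at most $Cn\epsilon^2/\sigma_\ell^2=C\kappa^2$. By Lemma~\ref{lem:pert}(i) and \eqref{eq:lim}, the two values of $\Delta$ differ by $\epsilon(\alpha+o(1))$. Since $\epsilon\asymp r_n(\gamma)$, \eqref{eq:two} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:avg}(ii)}

\emph{A prior on populations.} Let $\ell=\ell_n(1)$. Put $\cL=\{\ell\}$ if $J\ge3$ and $\cL=\{1,\dots,\ell\}$ if $J=2$. Choose a cube $Q\subset\cP_0$ such that $\cP_0\setminus Q$ has positive volume. Fix a nonzero smooth $\varphi$ with values in $[0,1]$, supported in the interior of $Q$. For each dyadic subcube $R$ of $Q$ whose level is in $\cL$, let $\varphi_R$ be the rescaled copy of $\varphi$ on $R$. With $\epsilon=\kappa2^{-(J+1)\ell}$, define
\[
u^\theta=\epsilon\sum_R\theta_R\varphi_R,\qquad\nu_\theta=\tfrac12\nu_0+\nu\Big[\frac{\I_Q}{2|Q|}+f_{u^\theta}\Big].
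\]
If $\|\theta\|_\infty\le2$, then $\|f_{u^\theta}\|_\infty\le C\epsilon\sum_{i\in\cL}2^{(J+1)i}\le C\kappa$. Fix $\kappa$ so small that $\nu_\theta$ is a probability law at least $\nu_0/2$. Let $\mathbb P_\theta$ be the law of the data under the given experiment. Let $\Pi$ be the prior density under which the $\theta_R$ are independent with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$.

\emph{A direction for each price.} Let $N(p)=\sum_R\varphi_R(p)^2$. Then $N\le|\cL|$ and $\int_QN=|\cL|\int\varphi^2$. So the set $G=\{p\in Q:N(p)\ge c|\cL|\}$ has volume at least $c$. For $p\in G$ and a small $\tau\in(0,1)$, define $\beta=\beta(p)$ by $\beta_R=\tau\varphi_R(p)/\sqrt{N(p)}$. Then $\|\beta\|_2=\tau$. For $p'\in\cP_0\setminus Q$, Lemma~\ref{lem:pert}(i) shows that replacing $\theta$ by $\theta+\beta$ raises $\Delta(p,p')$ by
\[
u^\beta(p)=\epsilon\tau\sqrt{N(p)}\ge c\,\epsilon\tau\sqrt{|\cL|}\ge c\,\tau\,r_n(1).
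\]

\emph{These shifts are hard to detect on average.} Let $e_i(p,z)$ indicate that $p$ and $z$ lie in the same subcube of level $i$. Then $|\nabla u^{\beta(p)}(z)|\le C\epsilon\tau|\cL|^{-1/2}\sum_{i\in\cL}2^ie_i(p,z)$. This sum is at most twice its largest term. So for every $z$,
\[
\int_G|\nabla u^{\beta(p)}(z)|^2dp\le\frac{C\epsilon^2\tau^2}{|\cL|}\sum_{i\in\cL}2^{(2-J)i}\le C\tau^22^{-3J\ell}\le\frac{C\tau^2}n .
\]
The rule that selects prices is the same under every $\theta$. The chain rule for divergence and Lemma~\ref{lem:pert}(ii) therefore give, for $\|\theta\|_\infty\le1$,
\begin{equation}\label{eq:avgKL}
\int_G\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta+\beta(p)})\,dp\le C\sum_{i=1}^n\E_\theta\int_G|\nabla u^{\beta(p)}(P_i)|^2dp\le C\tau^2 .
\end{equation}
The prior also changes little under the shift. Its Fisher information matrix is $10I$, so
\[
\int|\Pi(\theta+\beta)-\Pi(\theta)|\,d\theta\le\int|\beta\cdot\nabla\Pi|\le\sqrt{10}\,\tau .
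\]

\emph{The Bayes risk.} Let $\mathcal R(p,p')=\int\Pi(\theta)\,\E_\theta|\widehat\Delta(p,p')-\Delta_\theta(p,p')|\,d\theta$. The substitution $\theta\mapsto\theta+\beta$ does not change this integral. Add the two expressions, bound both prior densities below by their minimum, and apply \eqref{eq:two}. For $p\in G$ and $p'\in\cP_0\setminus Q$ this gives
\[
2\mathcal R(p,p')\ge c\,\tau\,r_n(1)\Big(1-C\tau-\int\Pi(\theta)\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\beta(p)})\,d\theta\Big).
\]
By \eqref{eq:avgKL} and the inequalities of Pinsker and Cauchy--Schwarz, the bracket integrates over $G$ to at least $|G|-C\tau$. Fix $\tau$ small enough that this is at least $|G|/2$, and integrate over $p'\in\cP_0\setminus Q$. The prior mean of $\mathrm{Risk}$ is at least $c\,r_n(1)$, so the same bound holds at some $\theta$. \qed

\section{Proof of Theorem~\ref{thm:clt}: Asymptotic Normality}

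In this section constants may also depend on $\lambda$ and $\alpha$. Let $\xi_n$ denote one summand of \eqref{eq:est}. We first show that $\Var\xi_n\asymp\sigma_\ell^2$. The upper bound is Lemma~\ref{lem:var}.

For the lower bound, \eqref{eq:Gamma}, \eqref{eq:count} and \eqref{eq:rem} give $\|K_\ell u-u\|_\infty\le C2^{-\ell}\|\nabla u\|_\infty$ for Lipschitz $u$. Apply this to $u=u_{\ell-\ell_0,X}$, with $\ell_0$ a large fixed integer. By \eqref{eq:test} and \eqref{eq:lim},
\[
\Big|\E\int U_\ell\cdot\nabla u\,dp\Big|=\Big|\E\int K_\ell u\,d(\pi-\pi')\Big|\ge|\alpha|-o(1)-C2^{-\ell_0}\ge|\alpha|/2
\]
for large $n$. Since $\|\nabla u\|_2\le C/\sigma_\ell$, the Cauchy--Schwarz inequality gives $\E\|U_\ell\|_2^2\ge c\sigma_\ell^2$. Therefore $\Var\xi_n\ge\E\Var(\xi_n\mid X,P)\ge(\lambda/\bar c)\,\E\|U_\ell\|_2^2\ge c\sigma_\ell^2$.

Lemma~\ref{lem:var} now gives
\[
\frac{\|\xi_n\|_\infty^2}{n\Var\xi_n}\le\frac{C\ell^C2^{J\ell}}n\longrightarrow0 .
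\]
This implies Lindeberg's condition. By Chebyshev's inequality it also implies that the ratio of the sample variance to $\Var\xi_n$ tends to one in probability. Finally, by Lemma~\ref{lem:bias}, the squared bias divided by $\sigma_\ell^2/n$ is at most $Cn2^{-(1+2\gamma)J\ell}$, which tends to zero. \qed

\section{Proof of Theorem~\ref{thm:eff}: Efficiency}

We use the information loss framework of \citet[Chapter~25]{vdv}. Let $W=\int w_V\,d(\pi-\pi')$, which is bounded. Multiply the law of $(X,V)$ by $1+t\,s(X,V)$, with $s$ bounded and of mean zero. The observed score is $\E[s\mid X,P,Y]$, and the derivative of $\Delta$ is $\E[sW]$. A square integrable, mean-zero $\psi(X,P,Y)$ is thus an influence function if and only if
\begin{equation}\label{eq:grad}
\E[\psi\mid X,V]=W-\Delta\quad\text{almost surely}.
\end{equation}
The efficient influence function is the solution with least variance.

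\emph{Parts (i) and (ii).} Suppose that \eqref{eq:grad} holds. For each basket, an open set of valuations selects it at all prices in $\cP$. By full support, for almost every $x$ all choice probabilities are bounded below on $\cP$, so each $\psi(x,\cdot,a)$ is integrable. By dominated convergence, both sides of \eqref{eq:grad} are then continuous in $v$. They depend only on valuation differences, so the identity holds for every $v$.

Theorem~\ref{thm:flow} now gives $\psi+\Delta=b(X,P)+U(X,P)\cdot Y/\pi_D$ for a flow $U$. Therefore
\[
\Var\psi=\mathcal E(U)+\Var\E[\psi\mid X,P]\ge\mathcal E(U)+\Var h(X).
\]
In particular $U\in\cU$. Conversely, for every $U\in\cU$ we have $\int U\cdot\mu\,dp=h(X)$. So the function $h+U\cdot(Y-\mu)/\pi_D-\Delta$ satisfies \eqref{eq:grad} and attains equality above.

The energy is the square of a Hilbert norm equivalent to the $L_2$ norm, and $\cU$ is a closed affine set. If it is nonempty, it has a unique element of least energy. This proves the equivalence in (i), and (ii).

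If both policies have bounded densities, then $F^\pi-F^{\pi'}$ is bounded by Lemma~\ref{lem:phi} and lies in $\cU$. If the pair posts a price and $U\in\cU$, then \eqref{eq:flow} and \eqref{eq:lim} give $\E\int U\cdot\nabla u_{\ell,X}\,dp\to-\alpha\ne0$. This contradicts $\|\nabla u_\ell\|_2\to0$.

\emph{Part (iii).} Condition on the training folds and write $\langle U,U'\rangle=\E\int U\cdot U'/\pi_D\,dp$. The first-order conditions are $\langle\widehat\Sigma\widehat U,\widehat U-U^*\rangle=0$ and $\langle\Sigma U^*,\widehat U-U^*\rangle=0$. They imply
\[
\big\langle\widehat\Sigma(\widehat U-U^*),\widehat U-U^*\big\rangle=\big\langle(\Sigma-\widehat\Sigma)U^*,\widehat U-U^*\big\rangle .
\]
Hence $\|\widehat U-U^*\|$ is at most a constant times $\|(\Sigma-\widehat\Sigma)U^*\|$. This is $o_p(1)$, because $\widehat\Sigma$ is bounded and consistent and $U^*$ is square integrable. In the same way, $U^*\cdot(\widehat\mu-\mu)\to0$ in $L_2$, in probability.

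Each summand of \eqref{eq:dr} therefore converges in $L_2$ to $\psi^*+\Delta$. Its conditional mean is exactly $\Delta$, since $\widehat U$ is a flow and $\pi_D$ is known. Applying Chebyshev's inequality on each of the finitely many folds gives
\[
\widetilde\Delta(\widehat U)-\Delta=\frac1n\sum_{i=1}^n\psi^*(X_i,P_i,Y_i)+o_p(n^{-1/2}).
\]
The estimator is thus asymptotically linear with the efficient influence function. \qed

\end{document}
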